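# SCT: Attaining the Chernoff Exponent in Reward-Tilted Sampling via a Scout-and-Confirm Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree samplers steer a generative model toward a reward-tilted distribution using only the rewards of finished samples. Their convergence guarantees do not establish a saving over Best-of-N, whose budget is governed by the KL divergence. We introduce the Scout-and-Confirm Tree (SCT), whose budget is governed by Chernoff information instead. It applies to any $T$-step Markov model with exact conditional sampling and any bounded reward. It takes as input a bound $\mathcal C$ on the Chernoff information between the pretrained and optimal transitions, summed along a path, and a similar bound $\mathcal V$ on their Rényi divergences. For any fixed total variation error, its expected number of reward queries is $\exp(\mathcal C+O(\mathcal V^{2/3}+\mathcal V^{1/3}\log T))$, times a polynomial in the scaled reward range. It needs no value function, gradient or mixing assumption. The leading exponent is optimal in the worst case, even among algorithms that may query the reward anywhere. For diffusion models whose exact guidance has a known square-integrable bound, the budget is, to leading exponential order, the fourth root of the worst-case Best-of-N budget. For general chains the saving can be an arbitrarily large power.

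## 1 Introduction

Designing a molecule or an image with a generative model often means sampling from $\pi^*\propto p\,e^{\beta r}$. Here $p$ is the pretrained model and $r$ is a costly reward that can be evaluated only on finished samples. The baseline draws $N$ independent samples and selects one of them. We call any such method Best-of-N. It needs about $\exp \mathrm{KL}(\pi^*\|p)$ samples when the log-density ratio is concentrated (Chatterjee & Diaconis, 2018).

Tree samplers (Jain et al., 2025) try to do better by branching from promising intermediate states. The Bootstrap Flow-Map Tree of Ji et al. (2026) makes branching cheap, since one network function evaluation (NFE) produces a whole denoising path from any node. The accompanying theory does not say what branching buys. Ji et al. state an error of $O(\beta T^2M^{-1/4})$ for depth $T$ and $M$ queries. For rewards in $[0,R_{\max}]$, their proof absorbs a factor $e^{\beta R_{\max}}$ into the constant, and that factor already pays for rejection sampling. Sharper guarantees for particle and backtracking methods assume that an approximate value function is supplied. This leaves a basic question.

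> *With terminal rewards alone, how much feedback can a tree sampler be guaranteed to save, and can any other method save more?*

The answer depends on two different rare events. An unguided path *climbs* in soft value as a target path does with a probability governed by the KL divergence. It merely *keeps* its soft value with a much larger probability, governed by the Chernoff information. We show that a budget large enough to observe the second event is enough to sample the target.

> **Contributions**
>
> - **A tree sampler at the Chernoff exponent.** For bounded rewards and exact conditional sampling, SCT has leading cost $e^{\mathcal C}$ under the path budgets (2) below (Theorem 2.2).
> - **A budget-aware threshold test.** A cheap search that raises false alarms is combined with an expensive search that controls them, so that neither weakness compounds with depth (Proposition 2.1).
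> - **A fourth-root law for diffusion.** If the exact guidance has a known uniform bound of energy $\mathcal E$, the leading cost is $e^{\mathcal E/4}$ NFEs and queries. Best-of-N can need $e^{\mathcal E}$ (Propositions 2.3 and 3.2).
> - **Worst-case optimality.** Matching lower bounds hold against all algorithms, for every law of the one-step density ratio that is bounded above and away from zero (Proposition 3.1).

These results concern the exponent. The lower-order factors are large, and we make no claim about performance at practical budgets.

## 2 Methodology: SCT Framework

**Background:** The pretrained model is a Markov chain $x_T\to\dots\to x_0$ with kernel $p(\cdot\mid x)$ and a fixed root $x_T$. A random initial state counts as one more step. We identify a node with its whole history, and call the nodes at level $0$ leaves. The reward satisfies $0\le r\le R_{\max}$, and $\beta>0$. Put

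$$h(x)=\mathbb E_p\big[e^{\beta r(x_0)}\mid x\big],\qquad Z=h(x_T),\qquad \pi^*=Z^{-1}p\,e^{\beta r}.$$

Thus $\beta^{-1}\log h$ is the soft value, and $h$ is a martingale under $p$. The target is the chain with kernel $\pi^*(dx'\mid x)=\xi\,p(dx'\mid x)$, where $\xi=h(x')/h(x)$.

A tree sampler has two operations. A *draw* samples a descendant of an existing node at a chosen level, exactly according to $p$. A *query* returns the reward of a leaf. In general a draw costs at most $T$ model steps. With an exact stochastic flow map (Holderrieth et al., 2026; Potaptchik et al., 2026) it costs one NFE: sample the endpoint, then sample the Gaussian bridge to it, as Ji et al. do. SCT never inspects a state.

For a non-leaf node define

$$\psi_x(\lambda)=\log\mathbb E_p[\xi^\lambda\mid x],\qquad C(x)=-\min_{0\le\lambda\le1}\psi_x(\lambda),\qquad D(x)=\max\{\psi_x(2),\psi_x(-1)\}.\tag{1}$$

Here $C(x)$ is the Chernoff information between the two kernels (Chernoff, 1952). It is at most their KL divergence, and equals a quarter of it for two Gaussians with the same covariance. The quantity $D(x)$ is the larger of their two Rényi divergences of order two.

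Let $\lambda_x$ attain the minimum in (1), with $\lambda_x=1/2$ if $\xi\equiv1$. The *Chernoff kernel* is $\nu(dx'\mid x)=e^{C(x)}\xi^{\lambda_x}p(dx'\mid x)$.

SCT takes two numbers $\mathcal C\ge0$ and $\mathcal V\ge1$ as path budgets:

$$\sum_{t=1}^T C(x_t)\le\mathcal C,\qquad \sum_{t=1}^T\big(D(x_t)+D(x_t)^3\big)\le\mathcal V.\tag{2}$$

Rare violations are allowed. At a leaf, let $\delta$ be the indicator that (2) fails. At any other node, let $\delta(x)$ be the larger of the averages of $\delta$ under $\pi^*(\cdot\mid x)$ and $\nu(\cdot\mid x)$. So $\delta(x)$ is the largest probability of violating (2) that can be reached by switching between these two kernels. If (2) holds on every path, then $\delta\equiv0$.

**Proposed Approach:** We reduce sampling to a decision problem.

> Given a node $x$ and a threshold $\theta$, can we tell $h(x)\ge\theta$ from $h(x)\ll\theta$ with about $e^{\mathcal C}$ queries?

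Fix the parameters

$$n=\lceil2\mathcal V^{1/3}\rceil,\quad J=n^2+2,\quad B=e^{3n},\quad Q=28BT(J+1),\quad K=8QB(J+1),\quad H=2e^{2J}K^n.$$

Then $\log H=O(\mathcal V^{2/3}+\mathcal V^{1/3}\log T)$. A *random descendant* of $x$ is a draw at a uniformly chosen level below $x$. Choosing the level at random spares us from knowing at which steps the value changes.

The following procedure has a budget $m\ge1$ and a recursion depth $k$. All its draws use fresh randomness.

> **Test**$(x,\theta,m,k)$
>
> 1. If $x$ is a leaf, query it and accept exactly when $e^{\beta r(x)}\ge\theta$. Otherwise, if $k=0$, reject.
> 2. **Scout.** For each $j\in\{0,\dots,J\}$ with $e^j\le m$, draw $\lceil Qe^j\rceil$ random descendants $x'$ and run Test$(x',\theta/B,me^{-j},k-1)$ on each. If none accepts, reject.
> 3. **Confirm.** For each $j\in\{0,\dots,J\}$, draw $\lceil Qe^j\rceil$ random descendants $x'$ and run Test$(x',e^j\theta/B,m,k-1)$ on each. Accept exactly when at least one accepts.

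Scouting pays for width by dividing the budget. It is cheap, but its false alarms would multiply with depth. Confirmation pays for width by raising the threshold. It controls false alarms, but its cost would multiply with depth. In the combined procedure, confirmation is triggered with probability at most a multiple of $h(x)/\theta$. This bound is linear in the martingale $h$, so it averages correctly over descendants.

Let **Check**$(x,\theta)$ run Test$(x,\theta,e^{\mathcal C},n)$, except that it stops and accepts if the total number of calls is about to exceed $2e^{\mathcal C}K^n$. Call a node *good* if $\delta(x)\le10^{-n-1}$.

> **Proposition 2.1** (Budget-Aware Threshold Test). For every node $x$ and every $\theta>0$, Check$(x,\theta)$ uses at most $He^{\mathcal C}$ draws and at most $He^{\mathcal C}$ queries. It accepts with probability at most $Hh(x)/\theta$. If $x$ is good and $h(x)\ge\theta$, it accepts with probability at least $3/4$.

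**From Tests to Samples.** Put $I=\lceil\beta R_{\max}/\log2\rceil$ and $H'=1+IH$. To estimate $h(x)$, run Check$(x,2^i)$ independently for $i=1,\dots,I$. Let $\hat h(x)$ be the largest accepted threshold, or $1$ if there is none. Given $\varepsilon\in(0,1)$, SCT proceeds as follows.

1. Compute a pilot estimate $\hat h_0$ at the root. Set $\gamma=N/\hat h_0$, where $N=96Te^nH'/\varepsilon$. Give the root weight $1$.
2. At each non-leaf node $x$ of weight $\omega$, compute a fresh $\hat h(x)$. Draw $\mathrm{Poisson}(\gamma\omega\hat h(x))$ children, each of weight $1/(\gamma\hat h(x))$.
3. Output a leaf of this weighted tree with probability proportional to $\omega e^{\beta r}$, or a prior sample if there is no leaf. Also output $\hat Z=\sum_{\rm leaves}\omega e^{\beta r}$.

> **Theorem 2.2** (SCT Feedback Complexity). Let $0\le r\le R_{\max}$. Suppose that (2) holds on every path, or more generally that $\delta(x_T)\le\varepsilon e^{-12\mathcal V^{1/3}}$. Then the output law $\hat\pi$ of SCT satisfies $D_{TV}(\hat\pi,\pi^*)\le\varepsilon$, and $\mathbb E|\hat Z/Z-1|\le\sqrt\varepsilon$. The expected number of draws and queries is at most
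> $$\frac{(1+\beta R_{\max})^3}{\varepsilon}\,\exp\!\Big(\mathcal C+O\big(\mathcal V^{2/3}+\mathcal V^{1/3}\log T\big)\Big),$$
> where the implied constant is absolute.

**Diffusion Models and the Transition Schedule.** Index the denoising process by its signal-to-noise ratio $s$. After rescaling, the state is $y_s=sx_0+W_s$, where $W$ is an independent Brownian motion. Let $m_s(y)$ and $m_s^*(y)$ be the posterior means of $x_0$ under $p$ and under $\pi^*$. Their difference is the exact guidance, which SCT never computes.

> **Proposition 2.3** (Fourth-Root Law). Let $p$ be a prior on $\mathbb R^d$ with finite second moment and an exact stochastic flow map, and let $0\le r\le R_{\max}$. Suppose $\|m_s^*(y)-m_s(y)\|\le\ell_s$ for all $s>0$ and all $y$, where $\ell$ is known and $\mathcal E=\frac12\int_0^\infty\ell_s^2\,ds\in[1,\infty)$. Then SCT reaches total variation error $\varepsilon$ with an expected number of NFEs and queries at most
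> $$\varepsilon^{-1}(1+\beta R_{\max})^3\exp\big(\mathcal E/4+O(\mathcal E^{2/3})\big).$$
> If $r$ is $L$-Lipschitz and $m_s$ is $\kappa_s$-Lipschitz with $\kappa$ locally bounded, the guidance bound holds with $\ell_s=\beta L\liminf_{u\to\infty}u^{-1}\exp\big(\int_s^u\kappa_t\,dt\big)$.

The schedule gives each step an equal share of $\int\ell_s^2\,ds$. The last statement treats Lipschitz rewards and Lipschitz dynamics, the kind of setting that Ji et al. consider, and it allows multimodal priors. For a standard Gaussian prior, $\kappa_s=1/(1+s)$ and $\mathcal E=\beta^2L^2/2$.

**Generalizability to Discrete Domains.** Theorem 2.2 applies directly to masked diffusion and autoregressive models. Suppose that $\log h$ varies by at most $b\le1$ among the children of each node. This holds, for example, under a product prior when one token changes $\beta r$ by at most $b$.

Since $\psi_x''$ is a variance of $\log\xi$, it is at most $b^2/4$. Together with $\psi_x(0)=\psi_x(1)=0$, this gives $C\le b^2/32$ and $D\le b^2/4$. For fixed $\varepsilon$ and $\beta R_{\max}=O(T)$, SCT therefore uses at most $\exp(Tb^2/32+O(T^{2/3}))$ queries in expectation.

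## 3 Lower Bounds and Comparisons

**Setting and Baselines.** An *unrestricted algorithm* knows the prior, queries the reward adaptively at arbitrary points, and may output any point. A *fixed-design method* outputs one of $M$ candidates, each of which has marginal law $p$. The second class includes Best-of-N, importance resampling, and every tree whose shape is fixed in advance. In both propositions below, a method must have total variation error at most $1/4$ on every reward in the family.

> **Proposition 3.1** (The Chernoff Exponent Is Optimal). Let $\zeta$ be a random variable of mean one, bounded above and away from zero. Define $C_\zeta$ and $D_\zeta$ by (1) with $\zeta$ in place of $\xi$, and put $\mathrm{KL}_\zeta=\mathbb E[\zeta\log\zeta]$. For every $T$ there are a $T$-step prior and a family of rewards with $0\le\beta r\le T\log\|\zeta\|_\infty$, and with $C(x)\le C_\zeta$ and $D(x)\le D_\zeta$ at every non-leaf node, such that:
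>
> (a) every unrestricted algorithm makes at least $\frac14e^{TC_\zeta}-2$ expected queries on some member of the family;
>
> (b) every fixed-design method needs $M\ge\frac16\exp\Big(T\,\mathrm{KL}_\zeta-3\sqrt{T(2D_\zeta+D_\zeta^2)}\Big)$.

Fix $\zeta$ and consider all instances that satisfy these bounds on $\beta r$, $C$ and $D$. By Theorem 2.2 and part (a), their minimax query complexity is

$$\exp\big(TC_\zeta+O(T^{2/3})\big).$$

A tree that sees only rewards is therefore as good, to leading order in the worst case, as any algorithm.

**Size of the Saving.** For $q<1/4$, let $\zeta$ equal $(1+q)/(2q)$ with probability $q$, and $1/2$ otherwise. This models a target that often selects a token which is rare under the prior. Then $C_\zeta\le\log2$, while $\mathrm{KL}_\zeta\ge\frac12\log\frac1{4q}$. The ratio of the two exponents is unbounded as $q\to0$.

> **Proposition 3.2** (Optimality for Diffusion). For $\beta\ge7$ and all large $d$, there is a family of $1$-Lipschitz rewards with values in $[0,\beta]$ for the prior $\mathcal N(0,I_d)$, so that $\mathcal E=\beta^2/2$, with the following properties. Every unrestricted algorithm makes at least $\frac15e^{\mathcal E/4}-1$ expected queries on some member. Every fixed-design method needs $M\ge\frac15e^{\mathcal E-3\beta}$.

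**Role of the Path Budgets.** One cannot replace $\mathcal C$ by the Chernoff information between the full laws $p$ and $\pi^*$. The hard instances in Proposition 3.1 satisfy $\pi^*\ge p/2$, so that quantity is at most $\log2$ for them. The optimality is also only a worst-case statement. On an instance whose KL divergence is much smaller than the supplied $\mathcal C$, Best-of-N can be cheaper.

### Related Work

**Tree-Based and Particle Samplers.** Jain et al. (2025) introduced Diffusion Tree Sampling with an asymptotic guarantee. Ji et al. (2026) contributed the one-NFE paths and flexible branching times that motivate our access model. Rohatgi et al. (2025) and Zhu & Lu (2026) obtain polynomial bounds for backtracking and sequential Monte Carlo when a sufficiently accurate value function is given. SCT builds its value estimates from terminal rewards, and their cost is included in our bound.

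**Complexity of Tilting.** Moitra et al. (2026) give algorithms for structured rewards, such as low-dimensional convex ones. The preprint arXiv:2612.35381 studies the optimal query cost of exact sampling from Lipschitz tilts of a Gaussian, with queries at arbitrary points. We claim no priority for that special case. To our knowledge, the Chernoff law for general Markov priors and its attainment by a tree sampler are new. Bennett (1976) estimates normalizing constants at a cost governed by the overlap of two laws, but needs samples from both.

**Origins of the Techniques.** Running a cheap threshold test before an expensive evaluation is the idea behind Pearl's (1980) SCOUT algorithm for game trees. The geometric trade of width against budget resembles Hyperband (Li et al., 2018). Step 3 of Appendix A adapts the tilting argument of Shannon, Gallager & Berlekamp (1967). Appendix B combines the reduction from sampling to counting (Jerrum et al., 1986), weighted splitting (Grassberger, 1997), and a standard bias bound for importance sampling (Agapiou et al., 2017).

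### Conclusion

Under the path budgets (2), Chernoff information sets the leading worst-case cost of reward-tilted sampling, and a tree using terminal rewards attains it. It remains open whether the lower-order factor can be made polynomial, and how the exponent changes when the flow map is inexact.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.
- C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.
- M. Fujisaki, G. Kallianpur, H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 1972.
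- P. Grassberger. Pruned-enriched Rosenbluth method. *Phys. Rev. E*, 1997.
- P. Holderrieth et al. Diamond Maps: efficient reward alignment via stochastic flow maps. arXiv:2602.05993, 2026.
- V. Jain, K. Sareen, M. Pedramfar, S. Ravanbakhsh. Diffusion Tree Sampling. *NeurIPS*, 2025.
- M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.
- B. Ji, A. Sarkar, H. Lu, K. Wang, A. Tibo, J. Sjölund, Y. Vorobeychik. BFMT: enhancing search capabilities of tree sampler via Bootstrap Flow-Map Tree. arXiv:2607.02915, 2026.
- L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband. *JMLR*, 2018.
- A. Moitra, A. Risteski, D. Rohatgi. The tractability landscape of diffusion alignment. arXiv:2605.11361, 2026.
- J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 1980.
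- P. Potaptchik et al. Meta Flow Maps enable scalable reward alignment. arXiv:2601.14430, 2026.
- D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint, 2025.
- C. Shannon, R. Gallager, E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. *Information and Control*, 1967.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. Preprint, 2026.
- The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

# Appendix

## A Proof of Proposition 2.1

**Step 1: False alarms and cost.** Write $u=h(x)/\theta$. Within a run of Test$(x,\theta,m,k)$, a call is *basic* if it is the top call or is made by the scout stage of a basic call. All other calls are *extra*. We prove three claims by induction on $k$:

1. The acceptance probability is at most $K^ku$.
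2. There are always at most $mK^k$ basic calls.
3. The expected number of extra calls is at most $me^{2J}K^{2k}u$.

They are immediate if $x$ is a leaf or $k=0$. Otherwise, a random descendant satisfies $\mathbb Eh(x')=h(x)$, because its level is independent of the path. We also use $\lceil Qe^j\rceil\le2Qe^j$ and $2QB(J+1)=K/4$.

Acceptance requires an accepting call in the confirm stage. Its probability is at most

$$\sum_j2Qe^j\cdot K^{k-1}Be^{-j}u\le K^ku.$$

The number of basic calls is at most $1+\sum_j2Qe^j\cdot me^{-j}K^{k-1}\le mK^k$.

The expected number of extra calls inside the scout stage is at most

$$\sum_j2Qe^j\cdot me^{-j}e^{2J}K^{2k-2}Bu\le\tfrac m4e^{2J}K^{2k-1}u.$$

By claim 1 at depth $k-1$, the confirm stage is reached with probability at most

$$\sum_j2Qe^jK^{k-1}Bu\le e^JK^ku.\tag{3}$$

That stage uses fresh randomness. Given that it is reached, its expected total number of calls is at most

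$$\sum_j2Qe^j\,m\big(K^{k-1}+e^{2J}K^{2k-2}Be^{-j}u\big)\le\tfrac m4e^JK^k+\tfrac m4e^{2J}K^{2k-1}u.$$

Multiply the first term by the bound (3), and the second by the trivial probability bound $1$. With the scout contribution we obtain three terms, each at most $\frac m4e^{2J}K^{2k}u$. This proves claim 3.

Check is stopped early only if the unstopped run has more than $e^{\mathcal C}K^n$ extra calls. By Markov's inequality this has probability at most $e^{2J}K^nu$. So Check accepts with probability at most $Hu$. Each call accounts for at most one draw and one query, which gives the cost bound.

**Step 2: One-step estimates.** Put $v=2D+D^2$. The function $\psi=\psi_x$ is finite and convex, with $\psi(0)=\psi(1)=0$. Hence $\psi'(\lambda_x)=0$, and $\psi(\lambda)\ge-(1-\lambda)\psi(2)$ on $[0,1]$. Therefore

$$\mathbb E_\nu[\log\xi\mid x]=0,\qquad 0\le C\le D\le v/2.\tag{4}$$

For $\lambda\in[0,1]$, let $\mathbb E_\lambda$ refer to the kernel proportional to $\xi^\lambda p(\cdot\mid x)$. Convexity gives

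$$\mathbb E_\lambda\cosh(\log\xi)=\tfrac12\big(e^{\psi(\lambda+1)-\psi(\lambda)}+e^{\psi(\lambda-1)-\psi(\lambda)}\big)\le\tfrac12\big(e^{\psi(2)}+e^{\psi(-1)}\big)\le e^D.$$

The map $z\mapsto\cosh\sqrt z$ is convex. Comparing derivatives shows that $\log\cosh z\ge\sqrt{1+z^2}-1$. Jensen's inequality then yields

$$\mathbb E_\lambda(\log\xi)^2\le v.\tag{5}$$

Let $\Sigma_C(x)$ and $\Sigma_v(x)$ be the sums of $C$ and $v$ over the strict ancestors of $x$. Call $x$ *safe* if $\delta(x)<1$. Some path through a safe node satisfies (2). Since $v\le3(D+D^3)$ and $n\ge2\mathcal V^{1/3}\ge2$, a safe node has

$$\Sigma_C(x)\le\mathcal C,\qquad\Sigma_v(x)<n^3,\qquad D(x)\le n/2,\qquad v(x)\le n^2,\tag{6}$$

where the last two bounds apply if $x$ is not a leaf.

For $0\le k\le n$, define

$$\mathcal G_k=\big\{x:\ \delta(x)\le10^{-k-1},\ \text{and either $x$ is a leaf or }\Sigma_v(x)\ge(n-k)n^2\big\}.$$

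Then $\mathcal G_n$ is the set of good nodes. By (6), $\mathcal G_0$ contains only leaves.

**Step 3: Keeping and raising the value over one block.** Fix a non-leaf node $x\in\mathcal G_k$, so that $k\ge1$. Follow a path $z_0=x,z_1,\dots$. Let $\tau$ be the first $i\ge1$ at which $z_i$ is a leaf, or is unsafe, or satisfies $v(z_0)+\dots+v(z_{i-1})\ge n^2$. Put

$$Y=z_\tau,\qquad \xi_i=\frac{h(z_{i+1})}{h(z_i)},\qquad U=\frac{h(Y)}{h(x)},\qquad A=\sum_{i<\tau}C(z_i).$$

By (6), $\sum_{i<\tau}v(z_i)\le2n^2$. By (4), $A\le\sum_{i<\tau}D(z_i)\le n^2$.

Let $F$ be the event $Y\in\mathcal G_{k-1}$. It occurs whenever $\delta(Y)\le10^{-k}$. Since $\delta$ is a supermartingale under both $\nu$ and $\pi^*$, the event $F$ has probability at least $9/10$ under each.

We claim that there are $j_1,j_2\in\{0,\dots,J\}$ with

$$\mathbb P_p\big(F,\ U\ge1/B,\ A\ge j_1\big)\ge\frac{e^{-j_1}}{7B(J+1)},\qquad \mathbb P_p\big(F,\ U\ge e^{j_2}/B\big)\ge\frac{e^{-j_2}}{7B(J+1)}.\tag{7}$$

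For the first bound, let $\Lambda=\sum_{i<\tau}\lambda_{z_i}\log\xi_i$. By (4) and (5), both $\log U$ and $\Lambda$ are stopped $\nu$-martingales with second moment at most $2n^2$. Chebyshev's inequality gives

$$\mathbb P_\nu\big(F,\ \log U\ge-3n,\ \Lambda\le3n\big)\ge\tfrac9{10}-\tfrac49>\tfrac25.$$

The density of $\nu$ with respect to $p$ up to time $\tau$ is $e^{A+\Lambda}$. Hence

$$\mathbb E_p\big[e^A;\ F,\ U\ge1/B\big]=\mathbb E_\nu\big[e^{-\Lambda};\ F,\ U\ge1/B\big]\ge\frac2{5B}.$$

Split the left side according to $\lfloor A\rfloor\in\{0,\dots,J\}$, and let $j_1$ index the largest part. On that part $e^A\le e^{j_1+1}$. Since $5e/2<7$, the first bound follows.

For the second bound, the products of $\xi_i^2e^{-D(z_i)}$ form a $p$-supermartingale, so $\mathbb E_pU^2\le e^{n^2}$. The density of $\pi^*$ up to time $\tau$ is $U$. Thus each of the events $U<1/4$ and $U>4e^{n^2}$ has $\pi^*$-probability at most $1/4$, and

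$$\mathbb E_p\big[U;\ F,\ 1/4\le U\le4e^{n^2}\big]\ge\tfrac25.$$

Split according to $\lfloor\log(4U)\rfloor\in\{0,\dots,J\}$, and let $j_2$ index the largest part. On that part $e^{j_2}/4\le U\le e^{j_2+1}/4$. Since $B\ge4$, the second bound follows.

**Step 4: Acceptance.** We show by induction on $k$ that Test$(x,\theta,m,k)$ accepts with probability at least $3/4$ whenever

$$x\in\mathcal G_k,\qquad h(x)\ge\theta,\qquad m\ge e^{\mathcal C-\Sigma_C(x)}.\tag{8}$$

This is clear for leaves, which covers $k=0$. Otherwise, view a random descendant as a full path together with an independent level. Given the path, the chosen node is $Y$ with probability at least $1/T$.

On the first event in (7), we have $h(Y)\ge\theta/B$ and $me^{-j_1}\ge e^{\mathcal C-\Sigma_C(Y)}\ge1$. So the scout stage includes the index $j_1$, and its call at $Y$ satisfies (8) at depth $k-1$. On the second event in (7), the confirming call at $Y$ with index $j_2$ also satisfies (8) at depth $k-1$.

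In either stage, each independent trial with the relevant index $j$ therefore accepts with probability at least

$$\frac34\cdot\frac1T\cdot\frac{e^{-j}}{7B(J+1)}=\frac3{Qe^j}.$$

Each stage fails with probability at most $e^{-3}<1/8$, which completes the induction. A good node with $h(x)\ge\theta$ satisfies (8) with $k=n$ and $m=e^{\mathcal C}$. Stopping early can only increase the acceptance probability. ∎

## B Proof of Theorem 2.2

Since $n+2\le5\mathcal V^{1/3}$, the hypothesis gives $\delta(x_T)\le\varepsilon10^{-n-2}$. In particular the root is good. Let $G$ be the set of leaves whose strict ancestors are all good. The maximal inequality for the nonnegative supermartingale $\delta$ gives $\eta:=\pi^*(G^c)\le\varepsilon/10$.

**Step 1: The value estimate.** We have $1\le h\le2^I$. At every node, Proposition 2.1 gives

$$\mathbb E\hat h\le1+\sum_{i=1}^I2^i\cdot Hh/2^i\le H'h.\tag{9}$$

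At a good node let $i^*=\lfloor\log_2h\rfloor$. For $0\le j\le i^*$, the event $\hat h\le2^{i^*-j}$ requires $j$ independent failures, each of probability at most $1/4$. Hence

$$\mathbb E[h/\hat h]\le\sum_{j\ge0}2^{j+1}4^{-j}=4.\tag{10}$$

**Step 2: Cost.** Condition on $\gamma$. Induction on the level shows that, for bounded $f$,

$$\mathbb E\sum_{x\text{ at level }t}\omega(x)f(x)=\mathbb E_pf(x_t).\tag{11}$$

By (9) and (11), each level below the root has at most $\gamma H'Z$ nodes in expectation. By (10), $\mathbb E[\gamma Z]\le4N$. The weighted tree thus has $O(TNH')$ nodes in expectation. Each node, and the pilot estimate, costs $O(H'e^{\mathcal C})$. The total is $O(T^2e^nH'^3e^{\mathcal C}/\varepsilon)$, which is within the stated bound.

**Step 3: Variance.** Keep $\gamma$ fixed. Let $\hat\mu$ give mass $\omega e^{\beta r}/Z$ to each leaf of the weighted tree. By (11), $\mathbb E\hat\mu=\pi^*$.

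Take $f$ with $|f|\le1$ that vanishes outside $G$, and put $\varphi(x)=\mathbb E_p[fe^{\beta r}\mid x]/Z$. Then $|\varphi|\le h/Z$, and $\varphi$ vanishes on the children of any node that is not good.

The level sums $\sum\omega\varphi$ form a martingale that ends at $\hat\mu(f)$. Given one level and its estimates $\hat h$, the next sum is compound Poisson, with variance

$$\sum_x\frac{\omega(x)\,\mathbb E_p[\varphi(x')^2\mid x]}{\gamma\hat h(x)}\le\sum_{x\text{ good}}\frac{\omega(x)\,e^nh(x)^2}{\gamma Z^2\,\hat h(x)}.$$

Here we used $\mathbb E_p[\xi^2\mid x]\le e^{D(x)}\le e^n$, from (6). Apply (10) and (11), and sum over the levels:

$$\operatorname{Var}\hat\mu(f)\le\rho:=\frac{4Te^n}{\gamma Z}.$$

By (9) applied to the pilot estimate, $\mathbb E\rho\le4Te^nH'/N=\varepsilon/24$.

**Step 4: Total variation.** Fix a measurable set $E$ of leaves. Put

$$S=\frac{\hat\mu(G)}{1-\eta},\qquad X=\frac{\hat\mu(E\cap G)-\pi^*(E\mid G)\,\hat\mu(G)}{1-\eta}.$$

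Then $\mathbb ES=1$ and $\mathbb EX=0$, and both variances are at most $2\rho$.

Let $\tilde x$ be drawn from $\hat\mu$ restricted to $G$ and normalized, or chosen arbitrarily if $S=0$. Set $\Delta=\mathbb P(\tilde x\in E\mid\text{tree})-\pi^*(E\mid G)$. Since $\Delta S=X$,

$$\Delta=X+X(1-S)+\Delta(1-S)^2.$$

Using $|\Delta|\le1$ and Cauchy–Schwarz, we get $|\mathbb E\Delta|\le4\rho$.

The actual output can be coupled to equal $\tilde x$ except with probability at most

$$\mathbb P(S<\tfrac12)+\frac{\mathbb E\hat\mu(G^c)}{0.45}\le8\rho+3\eta.$$

Also $D_{TV}(\pi^*(\cdot\mid G),\pi^*)=\eta$. Averaging over $\gamma$ gives $D_{TV}(\hat\pi,\pi^*)\le12\,\mathbb E\rho+4\eta\le\varepsilon$.

Finally, $\hat Z/Z=\hat\mu(G)+\hat\mu(G^c)$, so $\mathbb E|\hat Z/Z-1|\le\sqrt{\mathbb E\rho}+2\eta\le\sqrt\varepsilon$. ∎

## C Proof of Proposition 2.3

**Step 1: The path budgets.** We use the filtering equations of Fujisaki et al. (1972). They state that $\widetilde W_s=y_s-\int_0^sm_t(y_t)\,dt$ is a Brownian motion in the filtration of $y$, and that for bounded $f$,

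$$d\,\mathbb E[f(x_0)\mid y_s]=\big\langle\operatorname{Cov}(f(x_0),x_0\mid y_s),\,d\widetilde W_s\big\rangle.$$

Taking $f=e^{\beta r}$ gives $dh_s=h_s\langle m_s^*-m_s,d\widetilde W_s\rangle$. Since $y_s/s\to x_0$, martingale convergence gives $h_s\to e^{\beta r(x_0)}$.

Let $T=\lceil2\mathcal E\rceil$. Divide $[0,\infty]$ into $T$ intervals, each with $\int\ell_s^2\,ds=a:=2\mathcal E/T\le1$. The root corresponds to $s=0$ and the leaves to $s=\infty$.

Over one interval, $\xi=\exp(X-\langle X\rangle/2)$ for a continuous martingale $X$ with $\langle X\rangle\le a$. For real $\lambda$,

$$\xi^\lambda=\exp\big(\lambda X-\lambda^2\langle X\rangle/2\big)\cdot\exp\big(\lambda(\lambda-1)\langle X\rangle/2\big).$$

The first factor has mean one. The second is at least $e^{-a/8}$ for $\lambda\in[0,1]$, and at most $e^a$ for $\lambda\in\{-1,2\}$. So $C\le a/8$ and $D\le a$.

Thus (2) holds on every path with $\mathcal C=\mathcal E/4$ and $\mathcal V=4\mathcal E$. Theorem 2.2 applies, and each draw costs one NFE.

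**Step 2: The Lipschitz case.** Run $dy_u=m_u(y_u)\,du+d\widetilde W_u$ from two states $y$ and $y'$ at time $s$, with the same noise. Grönwall's inequality gives $\|y_u-y_u'\|\le\|y-y'\|\exp(\int_s^u\kappa_t\,dt)$.

Divide by $u$ and let $u\to\infty$. The two endpoints then have values of $\beta r$ that differ by at most $\ell_s\|y-y'\|$. Hence $\log h_s$ is $\ell_s$-Lipschitz. Differentiating Bayes' formula gives $\nabla\log h_s=m_s^*-m_s$, which proves the claim. ∎

## D Proofs of Propositions 3.1 and 3.2

**Step 1: A hiding argument.** Each family consists of the zero reward and rewards $r_a$ indexed by a random parameter $a$. Suppose that $\mathbb P_a(r_a(x)>0)\le q$ for every fixed $x$.

Run an unrestricted algorithm on the zero reward, and let $M$ be its expected number of queries. If $r_a$ vanishes at all queried points and at the output, then the run on $r_a$ is identical. A union bound therefore gives

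$$\mathbb P\big(\text{the output on }r_a\text{ has positive reward}\big)\le(M+1)q.\tag{12}$$

A fixed-design method outputs a point of a set $E$ with probability at most $Mp(E)$.

**Step 2: The family for Proposition 3.1.** Let $p$ reveal $T$ independent uniform coordinates $x^{(1)},\dots,x^{(T)}\in[0,1)$. Choose a positive function $f$, with the same bounds as $\zeta$, that maps a uniform variable to a copy of $\zeta$. For $a$ uniform on $[0,1)^T$, put

$$\Xi_a(x)=\prod_{t=1}^Tf\big(x^{(t)}+a_t \bmod 1\big),\qquad e^{\beta r_a}=\max\{1,\Xi_a\}.$$

Suppose a node has partial product $w$ and $t$ steps remaining. Its value is $h=\phi_t(w)$, where $\phi_t(w)=\mathbb E\max\{1,w\zeta_1\cdots\zeta_t\}$ for independent copies $\zeta_i$. Its one-step ratio is $\xi=\chi(\zeta)$, with $\chi(z)=\phi_{t-1}(wz)/\phi_t(w)$.

The function $\chi$ is continuous and nondecreasing, $\chi(z)/z$ is nonincreasing, and $\mathbb E\chi(\zeta)=\mathbb E\zeta$. So $\chi$ has a fixed point $z_0>0$, and $\chi(z)$ always lies between $z$ and $z_0$. For differentiable convex $\Phi$ it follows that

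$$\Phi(z)-\Phi(\chi(z))\ge\Phi'(\chi(z))\,(z-\chi(z))\ge\Phi'(z_0)\,(z-\chi(z)).$$

Taking expectations gives $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\zeta)$. The choices $\Phi(z)=-z^\lambda$ for $\lambda\in[0,1]$, $z^2$ and $1/z$ show that $C(x)\le C_\zeta$ and $D(x)\le D_\zeta$.

**Step 3: The bounds in Proposition 3.1.** Let $q=e^{-TC_\zeta}$, so that $\mathbb E_p\Xi_a^\lambda=q$ at the minimizing $\lambda$. Both $p(\Xi_a>1)$ and $\mathbb E_p[\Xi_a;\Xi_a\le1]$ are at most $q$. Since $Z\le2$, we get $\pi^*(r_a>0)\ge(1-q)/2$.

For fixed $x$ and random $a$, the variable $\Xi_a(x)$ has the same law as it does under $p$. So (12) applies, and accuracy $1/4$ requires $(M+1)q\ge(1-q)/2-1/4$. This proves (a).

For (b), put $b=T\,\mathrm{KL}_\zeta-3\sqrt{T(2D_\zeta+D_\zeta^2)}$ and $E=\{\Xi_a\ge e^b\}$. Markov's inequality gives $p(E)\le e^{-b}$. Under the law $\Xi_a\,p$, the variable $\log\Xi_a$ has mean $T\,\mathrm{KL}_\zeta$. By (5), its variance is at most $T(2D_\zeta+D_\zeta^2)$. Chebyshev's inequality and $\pi^*\ge\Xi_a\,p/2$ give $\pi^*(E)\ge4/9$. Hence $Me^{-b}\ge4/9-1/4>1/6$.

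**Step 4: Proposition 3.2.** Let $\Pi$ be the projection onto the centered ball of radius $\sqrt d$, and let $a$ be a uniform unit vector. Define

$$r_a(x)=\min\big\{\beta,\ (\langle a,\Pi x\rangle-\beta/2)_+\big\},\qquad E=\{x:\langle a,\Pi x\rangle\ge\beta-3\}.$$

The reward is $1$-Lipschitz and is positive on $E$. The standard spherical cap bound $\mathbb P(a_1\ge t)\le e^{-dt^2/2}$ gives (12) with $q=e^{-\beta^2/8}$. Also $p(E)\le e^{-(\beta-3)^2/2}$.

As $d\to\infty$, the law of $\langle a,\Pi x\rangle$ under $p$ tends to that of a standard normal variable $g$. In the limit, $Z\le1+\mathbb Ee^{\beta g-\beta^2/2}=2$. On the event $|g-\beta|\le3$ we have $e^{\beta r}=e^{\beta g-\beta^2/2}$, and this event contributes more than $0.99$ to $Z$. So $\pi^*(E)\ge0.45$ for all large $d$.

Accuracy $1/4$ therefore forces $(M+1)e^{-\beta^2/8}\ge1/5$ for unrestricted algorithms, and $Me^{-(\beta-3)^2/2}\ge1/5$ for fixed-design methods. Both claimed bounds follow. ∎
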